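# When Is a Stopping Criterion for Real-Time MPC Independent of the Initial Condition? Sharp Answers for Double Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a fixed number of solver iterations can preserve the global stability of input-constrained linear-quadratic model predictive control (MPC). We answer this for the sampled double integrator with the Riccati terminal penalty, where exact MPC is globally stabilizing for every horizon and all positive definite weights. A criterion that knows only the solver's convergence factor $\kappa$ needs $\log E/(2\log(1/\kappa))+O(1)$ iterations to cover initial conditions of energy $E$, and this number suffices. One final projected gradient step removes the dependence on $E$. The obstruction also affects the alternating direction method of multipliers (ADMM). On a two-axis double integrator with two box-constrained actuators per axis and a weakly coupled input weight, ADMM has a periodic orbit for every sufficiently large iteration count if it is started cold or from its shifted previous iterate. Started from its unshifted previous iterate, it is globally stabilizing with a fixed count.

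## I. Introduction

An MPC controller solves a quadratic program (QP) at every sampling instant. On embedded hardware, a first-order solver is often stopped after a prescribed number of iterations. A stopping criterion says how large this number must be to keep the closed loop stable.

Several such criteria are available. The works [2], [3], [4] treat projected gradient methods and certify bounded regions of attraction. Truncated ADMM is studied in [5] and [6], and the invariant set certified in [6] grows with the iteration count. Fedorová, Jiang, Oravec, Jones, and Kvasnica [1] propose a count that depends on the solver only through its linear convergence factor and does not depend on the initial condition. They apply it to the projected gradient descent method (PGDM) and to ADMM on a double integrator. Their initial conditions are confined to a region of attraction certified as in [7], and their count involves a Lipschitz-type constant of the value function, which grows with that region.

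This raises a question. *If exact MPC is globally stabilizing, does one iteration count work on the whole state space, and does the answer depend on the solver?*

Global stability of exact MPC is undecidable in general [8]. For neutrally stable plants it can be enforced by a non-quadratic terminal penalty [9]. For the discrete-time double integrator, some saturated linear feedbacks are globally stabilizing, while others have fully saturated periodic orbits [10]. We borrow the idea of looking for such orbits from [10].

The contribution is twofold. (i) For the benchmark of [1], we find the best count that can be based on the convergence factor alone, up to an additive constant. It is unbounded, but one final PGDM step makes it bounded. (ii) For a two-axis version of the benchmark, we find the count that ADMM itself needs, and show that its boundedness depends on the warm start. Table I summarizes the results.

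**Table I.** Iterations needed for all initial conditions of energy at most $E$. Here $\rho$ is the ADMM penalty and $L$ is the largest eigenvalue of the QP Hessian.

| Scheme | Plant | Count |
|---|---|---|
| worst solver with factor $\kappa$ | one axis | $\frac{\log E}{2\log(1/\kappa)}+O(1)$ |
| PGDM, or a linearly convergent solver followed by one PGDM step | both | $O(1)$ |
| ADMM, cold or shifted start | one axis | $O(1)$ |
| ADMM, cold or shifted start | two weakly coupled axes | $\frac{\log E}{2\log(1+\rho/L)}+O(1)$ |
| ADMM, unshifted start | both | $O(1)$ |

*Notation:* Norms are Euclidean, $\|x\|_Q^2=x^*Qx$, $\mathbf 1=(1,1)^\top$, and $e_1,e_2$ are the unit vectors of $\mathbb R^2$. A superscript $+$ marks the successor state. The constant $C$ may change between lines. Neither $C$ nor the constants in $O(\cdot)$ depend on the state, the time, or the iteration count $m$.

## II. Preliminaries

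Consider the sampled double integrator with position $p$, velocity $v$, and force $f$:

$$
x^+=Ax+Bf,\qquad x=\begin{bmatrix}p\\ v\end{bmatrix},\quad A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1/2\\1\end{bmatrix}. \tag{1}
$$

(The case study of [1] prints $A_{22}=0.5$, but its terminal penalty is the one for (1).) The MPC problem is to minimize

$$
J(u;x)=\tfrac12\|x_N\|_P^2+\tfrac12\sum_{k=0}^{N-1}\left(\|x_k\|_Q^2+\|u_k\|_R^2\right),\qquad x_0=x, \tag{2}
$$

over a box $\mathbb U$. We write $\nabla J=Hu+Sx$ and $L=\|H\|$.

**Assumption 1.** The horizon $N\ge1$, the real matrix $Q\succ0$, and the scalar $r>0$ are arbitrary. The matrix $P$ is the stabilizing solution of the Riccati equation for $(A,B,Q,r)$.

This assumption holds throughout. We study two problems.

*Problem I (one axis).* The state is real, $f_k=u_k\in[-1,1]$, and $R=r$.

*Problem II (two axes).* Here $p,v\in\mathbb C$, and the real and imaginary parts are the two axes. The force is $f_k=u_{k,1}+u_{k,2}$. The real and imaginary parts of $u_{k,l}$ lie in $[-a_l,a_l]$, where $a_1=2/3$ and $a_2=1/3$. The input weight is

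$$
R=r\begin{bmatrix}a_1&\mathrm i\eta\\-\mathrm i\eta&a_2\end{bmatrix}^{-1}\succ0,\qquad 0\le\eta\le\tfrac13 . \tag{3}
$$

In real coordinates, this is a box-constrained MPC problem with four states and four inputs. Its axes are coupled only through $\eta$. Since $\mathbf 1^\top R^{-1}\mathbf 1=1/r$, the matrix $P$ is its Riccati solution as well.

Write $H=rI+G$ and $S=S_1$ in Problem I. In Problem II we then have

$$
H=I_N\otimes R+G\otimes\mathbf 1\mathbf 1^\top,\qquad S=S_1\otimes\mathbf 1 . \tag{4}
$$

In both problems the minimizer $u^\star(x)$ is globally Lipschitz and $u^\star(0)=0$. Near the origin no constraint is active, so the exact closed-loop map $\Phi$ is the Schur-stable LQR loop there.

The *energy* of a state is the maximum of $|p|+v^2/2$ over the axes. For a real-time scheme, or a class of schemes, let $\overline m(E)$ be the smallest integer with the following property: for every $m\ge\overline m(E)$, the origin is Lyapunov stable and attracts all trajectories of initial energy at most $E$. A criterion independent of the initial condition exists precisely when $\overline m$ is bounded.

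We may take $Q$ to be diagonal. Indeed, every force satisfies

$$
(p^+-v^+/2)^2-(p-v/2)^2=2pv .
$$

Hence deleting $2Q_{12}pv$ from the stage cost and adding $Q_{12}(p-v/2)^2$ to the terminal penalty leaves $H$ and $S$ unchanged. By the same identity, the new terminal penalty solves the new Riccati equation with the same gain.

Let $\mathcal P$ be the set of positive definite $2\times2$ matrices with nonnegative entries. For $\varrho\in(0,\infty]$, define

$$
\mathcal R_\varrho(\Pi)=Q+A^\top\widetilde\Pi A,\qquad \widetilde\Pi=\Pi-\frac{\Pi BB^\top\Pi}{\varrho+B^\top\Pi B}.
$$

**Lemma 1.** Each $\mathcal R_\varrho$ maps $\mathcal P$ into itself, and $P\in\mathcal P$. All entries of $G$ are positive. The vector $\sigma=S_1e_1$ satisfies $\sigma_0>\dots>\sigma_{N-1}>0$, and the first row of $S_1$ is $\sigma_0[1\ \ \tau]$ with $\tau>1$.

*Proof.* Since $Ae_1=e_1$ and $Ae_2=B+e_1/2$, the off-diagonal entry of $\mathcal R_\varrho(\Pi)$ is $e_1^\top\widetilde\Pi B+\widetilde\Pi_{11}/2$. It is nonnegative, because $\widetilde\Pi\succeq0$ and $\widetilde\Pi B$ is a positive multiple of $\Pi B$. Thus $P=\lim_j\mathcal R_r^j(Q)\in\mathcal P$.

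Put $Q_t=Q$ for $t<N$, $Q_N=P$, and $b_j=A^jB=(j+\frac12,1)^\top$. Then

$$
G_{kk'}=\sum_{t=\max(k,k')+1}^{N}b_{t-1-k}^\top Q_tb_{t-1-k'},\qquad (S_1)_{k,\cdot}=\sum_{t=k+1}^Nb_{t-1-k}^\top Q_tA^t .
$$

The remaining claims follow from $A^te_1=e_1$ and $A^te_2=(t,1)^\top$. ∎

**Proposition 1.** Exact MPC for Problem I is globally asymptotically stable.

*Proof.* We first compare two arbitrary states and write $\delta$ for differences between them. The optimality conditions read $Hu^\star+Sx+\zeta=0$, with $\zeta_k$ normal to $[-1,1]$ at $u_k^\star$. Hence $\delta\zeta_k\,\delta u^\star_k\ge0$. Set $\varrho_k=r+\delta\zeta_k/\delta u_k^\star$, and $\varrho_k=\infty$ if $\delta u_k^\star=0$.

Then $\delta u^\star$ solves the unconstrained problem with initial state $\delta x$ and input weights $\varrho_k$, where an infinite weight fixes the input at zero. If $\delta f\neq0$, dynamic programming gives

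$$
\varrho_0\,\delta f=-B^\top\Pi\,\delta x^+,\qquad \Pi=\mathcal R_{\varrho_1}\circ\dots\circ\mathcal R_{\varrho_{N-1}}(P)\in\mathcal P .
$$

Let $h=p^+-p=v+f/2$, so that $v^+=h+f/2$. Both entries of $B^\top\Pi$ are positive, and therefore

$$
-\delta f=\alpha\,\delta p^++\beta\,\delta h,\qquad \alpha,\beta\ge0 . \tag{5}
$$

The coefficients depend on the two states. If $\delta f=0$, we take both to be zero.

Next, for every position $\omega$ there is a state $\bar x(\omega)=(\omega,v)$ with $h=0$. It exists with $|v|\le1/2$ by the intermediate value theorem. It is unique by (5), and hence continuous in $\omega$. The function $g(\omega)=-f(\bar x(\omega))$ is continuous, and it is nondecreasing by (5). Near the origin $rf=-B^\top Px^+$, so $g$ is linear there with positive slope. Consequently,

$$
\Lambda(x)=\frac{v^2}{2}+\int_0^pg(\omega)\,d\omega
$$

is positive definite and radially unbounded.

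Applying (5) to $x$ and $\bar x(p^+)$ gives $-f=g(p^+)+\beta h$. The kinetic term changes by $fh$, so

$$
\Lambda(x^+)-\Lambda(x)=-\beta h^2-\int_p^{p^+}\big(g(p^+)-g(\omega)\big)\,d\omega\le0 .
$$

Equality forces $f=-g(p^+)=-g(p)$. Thus $f$ is constant along any trajectory on which $\Lambda$ is constant. Since $v$ is bounded, $f=0$ on such a trajectory, which gives $p\equiv0$ and $v\equiv0$. LaSalle's principle concludes the proof. ∎

## III. Global Stopping Criterion

We treat bounded and large states separately. On bounded sets, a standard perturbation argument applies (cf. [11]).

**Lemma 2.** Let $\Phi$ be globally Lipschitz and globally asymptotically stable, and let it be linear and Schur near the origin. For every $D>0$ there is $\varepsilon>0$ such that all sequences with

$$
\|x(0)\|\le D,\qquad \|x(t+1)-\Phi(x(t))\|\le\varepsilon\|x(t)\|
$$

satisfy a common bound $\|x(t)\|\le Ce^{-t/C}\|x(0)\|$.

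*Proof.* Attraction is uniform on compact sets and exponential near the origin. So there is $t_0$ with $\|\Phi^{t_0}(x)\|\le\|x\|/4$ for $\|x\|\le D$. If $\ell$ is a Lipschitz constant, induction gives

$$
\|x(t)-\Phi^t(x(0))\|\le\big((\ell+\varepsilon)^t-\ell^t\big)\|x(0)\| .
$$

Choose $\varepsilon$ with $(\ell+\varepsilon)^{t_0}-\ell^{t_0}\le1/4$. The norm then halves every $t_0$ steps. ∎

For a Schur-stable plant with bounded inputs, every trajectory enters a fixed bounded set, and Lemma 2 would settle our question. The double integrator needs a second estimate. Put $\theta=(\tau-1)/2>0$ and define, on each axis,

$$
s=p+\tau v,\qquad W=\frac{v^2}{2}+|p+\theta v| . \tag{6}
$$

Let $M$ be the maximum of $W$ over the axes. Then $1+M$ is within a constant factor of one plus the energy. Also $\|x\|\le C(1+M)$ and $|v|\le2\sqrt M$.

Call a feasible force *aligned* if it equals $-\operatorname{sign}s$ on every axis with $|s|>\theta\sqrt M/4$.

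**Lemma 3.** There is $M_0$, depending only on $\tau$, such that $M^+\le M-\theta$ whenever $M\ge M_0$ and the force is aligned.

*Proof.* Every feasible force gives $W^+\le W+C(1+\sqrt W)$. For large $M$, this settles any axis with $W<M/2$.

Consider an axis with $W\ge M/2$. Put $q=p+\theta v$ and $d=q^+-q$. Then

$$
d=v+(\theta+\tfrac12)f,\qquad q^+=s-\theta v+(\theta+\tfrac12)f,
$$
$$
W^+-W=fd-\theta f^2+|q^+|-|q| .
$$

By symmetry assume $d\ge0$, so that $v\ge-\theta-\frac12$. If $f=-1$, then $W^+-W\le-\theta$. Otherwise, alignment leaves two cases, in each of which we take $M$ large.

- If $s<-\theta\sqrt M/4$, then $f=1$ and $q^+\le0$.
- If $|s|\le\theta\sqrt M/4\le\theta\sqrt W/2$, then $|q|\le C\sqrt W$. This forces $v\ge\sqrt W$, and hence $d\ge2\theta$ and $q^+\le0$.

In both cases $q\le q^+\le0$, so $W^+-W=-(1-f)d-\theta f^2\le-\theta$. ∎

We always combine the two lemmas in the same way. Suppose that $M$ drops by a fixed amount whenever $M_1\le M\le M_2$, with $M_1$ independent of $m$. Every trajectory starting in $\{M\le M_2\}$ then reaches the bounded set $\{M<M_1\}$. If the input error relative to $\|x\|$ is small enough, Lemma 2 gives convergence from there, as well as Lyapunov stability.

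**Example 1 (PGDM).** One PGDM step is

$$
\mathcal G(u)=\operatorname{Proj}_{\mathbb U}\big(u-(Hu+Sx)/L\big). \tag{7}
$$

This map is a contraction with fixed point $u^\star$. Gradient projection is known to identify active bounds [12], and here one step suffices. Indeed, $u-Hu/L$ is bounded on $\mathbb U$, while each first-stage entry of $Sx$ equals $\sigma_0s$. Hence there is a constant $c$, uniform in $\eta$, such that for every $u\in\mathbb U$ the first force of $\mathcal G(u)$ satisfies

$$
f=-\operatorname{sign}s\quad\text{on every axis with }|s|>c . \tag{8}
$$

This force is aligned for all large $M$. In particular, (8) holds for exact MPC.

**Proposition 2.** There is $\eta_0\in(0,1/3]$, depending on $N,Q,r$, such that exact MPC for Problem II is globally asymptotically stable for $0\le\eta\le\eta_0$.

*Proof.* For $\eta=0$, the cheapest way to produce a force $f$ is $u_l=a_lf$, at cost $r|f|^2$. The problem therefore splits into two copies of Problem I, and Proposition 1 applies. Adding the variational inequalities for the parameters $\eta$ and $0$ gives

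$$
\|u_\eta^\star-u_0^\star\|\le\|H_\eta^{-1}\|\,\|H_\eta-H_0\|\,\|u^\star_0\|\le C\eta\|x\| .
$$

By (8) and Lemma 3, every trajectory reaches a bounded set independent of $\eta$. Apply Lemma 2 to the closed-loop map for $\eta=0$. ∎

We now determine what the convergence factor alone can guarantee. Fix $\kappa\in(0,1)$ and $\gamma\ge0$. Consider all solvers whose iterates lie in $\mathbb U$ and satisfy

$$
\|u^0\|\le\gamma\|x\|,\qquad \|u^{j+1}-u^\star\|\le\kappa\|u^j-u^\star\| . \tag{9}
$$

The first input of $u^m$ is applied. This is the solver model of [1], restricted to feasible iterates.

**Theorem 1 (Criteria based on the convergence factor).** For Problem I and the class (9),

$$
\overline m(E)=\frac{\log E}{2\log(1/\kappa)}+O(1)\qquad\text{as }E\to\infty . \tag{10}
$$

Moreover, one cold-started solver in this class has an unbounded closed-loop trajectory for every $m\ge1$.

*Proof.* First, we prove the upper bound. The error in the force is at most $\kappa^m\min\{2\sqrt N,C\|x\|\}$. It changes $W^+$ by at most $2\sqrt N\kappa^m(|v|+\theta+\frac32)$. By (8) and Lemma 3, there are $M_1,c_1>0$ such that

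$$
W^+\le W-\theta/2\quad\text{whenever}\quad M_1\le W\le c_1\kappa^{-2m}.
$$

Lemma 2 applies for large $m$, and the upper bound follows.

Second, we construct the solver. Let $f^\star$ be the exact force and $u^0=0$. If $vf^\star\ge0$, set $u^j=u^\star$ for $j\ge1$. Otherwise set $u^j=(1-\kappa^j)u^\star$. These iterates are feasible and satisfy (9). The resulting feedback is odd. It accelerates exactly and brakes with the factor $1-\varepsilon$, where $\varepsilon=\kappa^m$.

Start at $p=-D$ and $0\le v\le1$, with $D$ large. While $s<-c$, the force is $1$ and $v^2/2-p$ is constant. At the first instant with $s\ge-c$, we also have $s\le v+\tau$. Hence $p=O(1+v)$, and so

$$
v=\sqrt{2D}+O(1),\qquad p=O(\sqrt D).
$$

One more step, with any feasible force, preserves these estimates and gives $s>c$.

From then on, the force is $-(1-\varepsilon)$ as long as $s>c$ and $v>0$. During this phase,

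$$
D_1=p+\frac{v^2}{2(1-\varepsilon)}=\frac{D}{1-\varepsilon}+O(\sqrt D)
$$

is constant. Thus $s=D_1+\tau v-v^2/(2(1-\varepsilon))$ is a concave function of $v$. It exceeds $c$ at the initial speed and at $v=-1$, and therefore in between. The phase ends with $-1<v\le0$ and $p\ge(1+\varepsilon)D-C\sqrt D$.

This is the mirror image of the starting configuration. If $D\ge C'\varepsilon^{-2}$ for a suitable constant $C'$, the amplitude grows by a factor of at least $1+\varepsilon/2$ in every half-cycle. So a state of energy $C'\kappa^{-2m}$ diverges, which proves the lower bound. ∎

Theorem 1 shows that a small relative error can be harmful at large states. The step (7) removes this error wherever $|s|>c$.

**Theorem 2 (Global stopping criterion).** Consider Problem I, or Problem II with $\eta\le\eta_0$. There is $\varepsilon_\star>0$, depending only on the MPC problem, with the following property. Let a solver satisfy

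$$
\|u^m-u^\star(x)\|\le C_0\kappa^m\|x\| \tag{11}
$$

for some $C_0>0$ and $\kappa\in(0,1)$, and apply the first input of $\mathcal G(\operatorname{Proj}_{\mathbb U}u^m)$. Then the closed loop is globally asymptotically stable whenever

$$
m\ge\frac{\log(C_0/\varepsilon_\star)}{\log(1/\kappa)} . \tag{12}
$$

*Proof.* By (8) and Lemma 3, every trajectory reaches a bounded set that depends on neither the solver nor $m$. The map $\mathcal G\circ\operatorname{Proj}_{\mathbb U}$ is nonexpansive and fixes $u^\star$. Under (12), the input error is therefore at most $\varepsilon_\star\|x\|$. Choose $\varepsilon_\star$ by Lemma 2, using Proposition 1 or 2. ∎

Condition (9) implies (11), even for infeasible iterates. PGDM needs no modification, since its last iteration is already the required step.

## IV. Case Study: ADMM

The solver in Theorem 1 was designed to fail. We now show that ADMM can fail in a similar way.

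**Example 2 (ADMM).** For a fixed $\rho>0$, the iteration is

$$
\begin{aligned}
u^{j+1}&=(H+\rho I)^{-1}(\rho z^j-\lambda^j-Sx),\\
z^{j+1}&=\operatorname{Proj}_{\mathbb U}(u^{j+1}+\lambda^j/\rho),\\
\lambda^{j+1}&=\lambda^j+\rho(u^{j+1}-z^{j+1}).
\end{aligned} \tag{13}
$$

The first input of the feasible iterate $z^m$ is applied. At the initial time, $z^0=\lambda^0=0$. Afterwards, $(z^0,\lambda^0)$ is $(\Omega z^m,\Omega\lambda^m)$ from the previous sampling instant. We consider three starts:

- *cold:* $\Omega=0$;
- *shifted:* $\Omega$ drops the first stage and appends zero;
- *unshifted:* $\Omega=I$.

Put $w^j=z^j+\lambda^j/\rho$ and $T=H(H+\rho I)^{-1}$. Each $\Omega$ commutes with the projection, so $z^j=\operatorname{Proj}_{\mathbb U}w^j$ for all $j\ge0$. The iteration becomes

$$
w^{j+1}=Tw^j+(I-2T)z^j-(I-T)Sx/\rho . \tag{14}
$$

The first two terms equal $\frac12w^j+\frac12(I-2T)(2z^j-w^j)$, and $2\operatorname{Proj}_{\mathbb U}-I$ is nonexpansive. Hence (14) is a contraction with factor $\kappa=(1+\|I-2T\|)/2<1$, as in [13]. Its fixed point is $w^\star=u^\star-(Hu^\star+Sx)/\rho$, and $\|w^\star\|\le C\|x\|$.

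Let $\chi=\|T\|=L/(L+\rho)$. Let $y(t)$ be the value of $-\rho w^m$ at time $t$, with $y=0$ before the initial time. Since $z^j$ is bounded, unrolling (14) gives

$$
y(t)=Sx(t)+T^m\big(\Omega y(t-1)-Sx(t)\big)+O(1). \tag{15}
$$

The applied input is the first stage of $\operatorname{Proj}_{\mathbb U}(-y(t)/\rho)$.

**Theorem 3 (Iteration count of ADMM).** Fix $\rho>0$, and let $0<\eta\le\eta_0$ in Problem II.

(a) The count $\overline m$ is bounded for Problem I with any of the three starts, and for Problem II with the unshifted start.

(b) For Problem II with the cold or shifted start,

$$
\overline m(E)=\frac{\log E}{2\log(1+\rho/L)}+O(1)\qquad\text{as }E\to\infty. \tag{16}
$$

In case (b), for every sufficiently large $m$, the plant has a nonzero periodic closed-loop trajectory on which all inputs are saturated.

*Proof.* There are four steps. Throughout, $m$ is sufficiently large.

*Step 1: bounded states.* Put $X(t)=(x(t),\kappa^{m/2}y(t-1))$. The contraction property gives

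$$
\|w^m-w^\star\|\le C\kappa^m\big(\|y(t-1)\|+\|x(t)\|\big)\le C\kappa^{m/2}\|X(t)\| .
$$

This also bounds $\|z^m-u^\star\|$, and it shows that $\|y(t)\|\le C\|X(t)\|$. Therefore

$$
\big\|X(t+1)-(\Phi(x(t)),0)\big\|\le C\kappa^{m/2}\|X(t)\| .
$$

So Lemma 2 applies to $X$, with the nominal map $(x,y)\mapsto(\Phi(x),0)$.

*Step 2: large states.* Since $A$ is invertible and the force is bounded, $1+\|x(t-1)\|\le C(1+\|x(t)\|)$. As $\chi^m$ is small, induction in (15) gives $\|y(t-1)\|\le C(1+\|x(t)\|)$. Thus a bound on $x(t)$ bounds $X(t)$, and

$$
\|y(t)-Sx(t)\|\le C\big(1+\chi^m\|x(t)\|\big). \tag{17}
$$

The first-stage entries of $Sx$ are $\sigma_0s$, and $\|x\|\le C(1+M)$. Hence the force is aligned whenever $M_1\le M\le c_1\chi^{-2m}$, for suitable constants $M_1,c_1>0$. Lemma 3 and Step 1 give the upper bound in (16).

In Problem I, $|s|>\theta\sqrt M/4$ implies $\|x\|\le C|s|$. By (17), the force is then aligned for all $M\ge M_1$.

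For the unshifted start, the error $e=y-Sx$ satisfies

$$
e(t)=T^m\big(e(t-1)-S(x(t)-x(t-1))\big)+O(1).
$$

We have $\|x(t)-x(t-1)\|\le C(1+|v(t)|)$ and $|v(t-j)|\le|v(t)|+2j$. Summing the recursion gives

$$
\|e(t)\|\le\chi^{mt}\|e(0)\|+C\big(1+\chi^m\sqrt{M(t)}\big).
$$

After finitely many steps the first term is at most one. From then on, the force is aligned for all $M\ge M_1$, with $M_1$ enlarged independently of $m$ and $x(0)$. This proves (a).

*Step 3: truncation couples the axes.* Consider case (b). Write $(I-\Omega)(\sigma\otimes\mathbf 1)=\tilde\sigma\otimes\mathbf 1$. By Lemma 1, all entries of $\tilde\sigma$ are positive. Let $\sigma_0\varepsilon_1$ and $\sigma_0\varepsilon_2$ be the two first-stage entries of $T^m(\tilde\sigma\otimes\mathbf 1)$. Clearly $\varepsilon_l=O(\chi^m)$. We claim that

$$
\varepsilon:=\operatorname{Im}\varepsilon_2=-\operatorname{Im}\varepsilon_1=(K+o(1))\chi^m\quad\text{with }K>0 . \tag{18}
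$$

Let $\xi_j$ be real orthonormal eigenvectors of $G$, with eigenvalues $\mu_1\ge\mu_2\ge\dots$. By Perron's theorem, $\mu_1$ is simple and $\xi_1$ can be taken entrywise positive. In this basis, (4) splits into Hermitian blocks $H_j=R+\mu_j\mathbf 1\mathbf 1^\top$. With $\psi(\nu)=(\nu/(\nu+\rho))^m$, we have

$$
\sigma_0\begin{bmatrix}\varepsilon_1\\ \varepsilon_2\end{bmatrix}=\sum_j(\xi_j)_0\,(\xi_j^\top\tilde\sigma)\,\psi(H_j)\mathbf 1 .
$$

The imaginary part of $\psi(H_j)\mathbf 1$ is $(1,-1)^\top\operatorname{Im}\psi(H_j)_{12}$. By (3), $\operatorname{Im}R_{12}<0$, so $H_j$ has distinct eigenvalues $\nu_j^+>\nu_j^-$. Linear interpolation of $\psi$ at these eigenvalues gives

$$
\operatorname{Im}\psi(H_j)_{12}=\frac{\psi(\nu_j^+)-\psi(\nu_j^-)}{\nu_j^+-\nu_j^-}\,\operatorname{Im}R_{12}.
$$

The vector $(1,-1)^\top$ is not an eigenvector of $R$, so no eigenvector of $H_j$ is orthogonal to $\mathbf 1$. The Rayleigh quotient then shows that $\nu_j^+<\nu_1^+=L$ for $j\ge2$. The term containing $\psi(L)=\chi^m$ dominates, and $(\xi_1)_0(\xi_1^\top\tilde\sigma)>0$. This proves (18).

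*Step 4: the periodic orbit.* Define the integers

$$
\Delta=\lceil6\tau\rceil-1,\qquad n=\lceil\Delta/\varepsilon\rceil,\qquad t_1=\Delta,\qquad t_2=0 .
$$

Then $0<\tau-\Delta/6\le1/6$. Moreover, $n$ has exact order $\chi^{-m}$, and $\varepsilon n\to\Delta$ as $m\to\infty$.

Let $\varphi$ be the $4n$-periodic function with $\varphi(t)=nt-t|t|/2$ for $|t|\le2n$. It is continuously differentiable, and $\varphi(t+2n)=-\varphi(t)$. Put

$$
Z(t)=\varphi(t)+\mathrm i\varphi(t+n),\qquad p(t)=\sum_{l=1}^2a_lZ(t-t_l),\qquad v(t)=\dot p(t).
$$

At integer times, this is a trajectory of (1) with the saturated inputs $u_l(t)=a_l\ddot Z(t-t_l+\frac12)$. It satisfies $p=O(n^2)$ and $v=O(n)$. Advancing time by $n$ multiplies $p$, $v$, and $u_l$ by $-\mathrm i$.

Start ADMM on this trajectory at time $\lfloor n/2\rfloor$. We show by induction that it reproduces the inputs. At any later time $t$, (17) gives $y(t-1)=(\sigma\otimes\mathbf 1)p(t)+O(n)$. Substituting into (15) shows that the first-stage entries of $y(t)$ are

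$$
y_{0,l}(t)=\sigma_0\big((1-\varepsilon_l)p(t)+\tau v(t)\big)+O(1). \tag{19}
$$

Let $Y_l(t)=n^{-1}\operatorname{Re}\big((1-\varepsilon_l)p(t)+\tau v(t)\big)$. We claim that, for integers $|t|\le n$, it is positive for $t\ge t_l$, negative for $t<t_l$, and bounded away from zero uniformly in $m$.

For $\Delta<|t|\le n$, the quantity $\operatorname{Re}p(t)/n$ has the sign of $t$ and modulus at least $(|t|-\Delta)/3$. All other terms of $Y_l$ are $O(1)$. So the claim holds for $t_*\le|t|\le n$, where $t_*>\Delta$ does not depend on $m$. This part uses only $\varepsilon_l=O(1/n)$.

For the finitely many integers $|t|<t_*$, we have

$$
\operatorname{Re}p=n\big(t-\tfrac23\Delta\big)+O(1),\qquad \operatorname{Re}v=n+O(1),\qquad \operatorname{Im}p=\tfrac12n^2+O(1).
$$

By (18), as $m\to\infty$,

$$
Y_l(t)\to t-\tfrac23\Delta+\tau+(-1)^l\tfrac12\Delta=(t-t_l)+\big(\tau-\tfrac16\Delta\big).
$$

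The last bracket lies in $(0,1)$, which proves the claim.

Thus $nY_l(t)$ dominates the remainder in (19) and saturates the projection. The real part of the applied input is $-a_l$ for $t\ge t_l$ and $a_l$ for $t<t_l$, which is $\operatorname{Re}u_l(t)$. Time shifts by $2n$ change the sign of both the input and the main term of (19), so they cover the real parts at all times. A shift by $n$ covers the imaginary parts.

At the initial time $\lfloor n/2\rfloor$, (17) gives (19) with remainder $O(n)$. The relevant times for the two axes are $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor-n$. At these times $|\operatorname{Re}p|$ has order $n^2$, so the first input is also correct.

The closed loop therefore follows an orbit of period $4n$ and energy $O(\chi^{-2m})$. Since $1/\chi=1+\rho/L$, this gives the lower bound in (16). ∎

The cause of the failure is that the optimal multiplier grows with the position. After a cold or shifted start, a fraction of order $\chi^m$ of it remains unresolved. By (19), this lets the position on one axis displace the switching times on the other, and at a suitable amplitude the displacement cancels the damping. Applying the first input of $\mathcal G(z^m)$ instead repairs both starts: Step 1 and the bound on $X$ in Step 2 still hold, and (8) gives alignment at all large states.

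## V. Conclusions

On the double integrator with the Riccati terminal penalty, the convergence factor of a solver does not by itself give a globally valid iteration count. The best such count grows logarithmically with the initial energy, with the coefficient in (10). Cold-started and shifted ADMM obey the analogous law (16) on a weakly coupled two-axis plant. A final projected gradient step restores a fixed count, and for ADMM so does an unshifted warm start.

Two limitations remain. The threshold $\varepsilon_\star$ depends on the settling time of exact MPC on one bounded set and is not given in closed form. State constraints and other marginally stable plants are not covered.
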